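# Bounding the Error of Corpus-Level AI Text Estimates: A Short Proof by a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the finite-sample guarantee of Liang et al. (2024) for the maximum likelihood estimate of the AI-generated share of a corpus. The proof compares the likelihood at an incorrect mixture weight with the likelihood halfway between that weight and the truth. The mean of this ratio is computed by a difference of squares, and Markov's inequality finishes the argument. No derivatives, strong concavity, Hoeffding bounds or Hellinger estimates are needed. The resulting error bound is always smaller than the original one, and it remains valid for a corpus with no AI text.

## 1. Introduction

It can be hard to tell whether a large language model (LLM) wrote a particular sentence, yet feasible to estimate how much of a corpus it wrote. Liang et al. (2024) apply this idea to conference peer reviews. They model a corpus as $n$ independent draws from $(1-\alpha^*)P+\alpha^*Q$, where $P$ describes human text and $Q$ describes AI text, and they estimate $\alpha^*$ by the maximum likelihood estimator (MLE) $\hat\alpha$.

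Their theoretical result (Theorem I.1) says how large the corpus needs to be. Suppose that $P$ and $Q$ are known, that $\alpha^*\in(0,1)$, and that some $\kappa>0$ satisfies

$$
(P(x)-Q(x))^2\ \ge\ \kappa\,\max\{P(x),Q(x)\}^2\qquad\text{for every }x. \tag{1}
$$

Then, for each $\delta\in(0,1)$, the bound

$$
|\hat\alpha-\alpha^*|\ \le\ \frac{1}{\kappa\,\alpha^*(1-\alpha^*)}\sqrt{\frac{2\log(2/\delta)}{n}} \tag{2}
$$

holds with probability at least $1-\delta$.

This paper makes **two contributions**:

1. We prove (2), under the same assumptions, from one algebraic identity and one application of Markov's inequality per tail (Section §4.1). Section §4.2 compares this proof with earlier arguments.
2. We show that the same computation gives a stronger statement (Sections §4.1, §4.3 and §4.4; see Box 1).

> **Box 1: Summary of Results**
>
> 1. **Main Bound:** With probability at least $1-\delta$, the error is at most $2\sqrt{\log(2/\delta)/(\kappa n)}$. This implies (2) (Section §4.1).
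> 2. **Boundary Cases:** The main bound also covers $\alpha^*=0$ and $\alpha^*=1$ (Section §4.1).
> 3. **Overlapping Distributions:** Total variation distance can take the place of assumption (1) (Section §4.3).
> 4. **Correct Order:** The scale $1/\sqrt{\kappa n}$ is attained in a two-point example (Section §4.4).

## 2. Related Work

**Score-based bounds.** Liang et al. (2024) use strong concavity to bound the error by the score at $\alpha^*$, and then apply Hoeffding's inequality. A standard variant examines the sign of the score at $\alpha^*\pm\varepsilon$. Ponde et al. (2026, proof of Theorem 2) use this variant, again with Hoeffding's inequality, for a different one-parameter model. Our proof does not use the score.

**Likelihood-ratio bounds.** The closest earlier argument, and the simplest we know that can be adapted to give (2), is that of Pinelis (2017, Section 6.1). For a concave log-likelihood, he reduces a deviation of the MLE to a comparison of the likelihood at two fixed parameters, one of which is the truth. He then applies Markov's inequality to the square root of the likelihood ratio. This gives a tail bound $2\lambda^n$, where $\lambda<1$ is a Hellinger affinity. We keep the two-point reduction and the use of Markov's inequality, but we choose a different pair of points.

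**Midpoints in convex models.** Dividing a candidate density $p$ by its average with the true density $p_0$ is a classical device (Pfanzagl, 1988; van de Geer, 1993; see also Patilea, 2001). In that literature, empirical process theory is applied to the class of ratios $2p/(p+p_0)$. Garg et al. (2020) use this class to prove consistency of maximum likelihood class weights under label shift. The mean of such a ratio is also well known: it equals $1-\frac12\int (p-p_0)^2/(p+p_0)$, where the integral is the triangular discrimination (see Le Cam, 1986; Topsøe, 2000). Our contribution is to insert this ratio into the two-point reduction. We are not aware of an earlier proof of (2) along these lines.

## 3. Method

### 3.1 Notation & Problem Statement

Let $P$ and $Q$ be probability densities with respect to a common measure. For text this is counting measure, and integrals are sums. We discard the points where $P=Q=0$, since they are never sampled. For $\alpha\in[0,1]$, write

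$$
M_\alpha=(1-\alpha)P+\alpha Q,\qquad L(\alpha)=\prod_{i=1}^n M_\alpha(x_i).
$$

Thus $0<M_\alpha\le\max\{P,Q\}$ whenever $0<\alpha<1$. The MLE $\hat\alpha$ is any maximizer of $L$ on $[0,1]$. With the convention $\log 0=-\infty$, the function $\log L$ is concave, because it is a sum of logarithms of affine functions.

### 3.2 Overview of Our Approach

Consider the three equally spaced weights $\alpha^*$, $\alpha^*+h$ and $\alpha^*+2h$. If the MLE lies beyond the third, then the third is at least as likely as the second. We bound the probability of this event by the mean of the corresponding likelihood ratio.

A ratio with the true density in its denominator would typically have mean exactly $1$, so Markov's inequality would say nothing. With the midpoint density in the denominator, the mean falls below $1$ by an explicit amount.

## 4. Theoretical Analysis

### 4.1 The Sample Size Bound

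**Theorem 4.1.** *Let $x_1,\dots,x_n$ be independent samples from $M_{\alpha^*}$, where $\alpha^*\in[0,1]$, and let (1) hold. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\hat\alpha-\alpha^*|\ \le\ 2\sqrt{\frac{\log(2/\delta)}{\kappa n}}. \tag{3}
$$

*In particular, (2) holds with this probability when $\alpha^*\in(0,1)$.*

*Proof.* Fix $h\ne0$ with $\alpha^*+2h\in[0,1]$. Put $M=M_{\alpha^*+h}>0$ and $D=Q-P$. The samples have density $M-hD$, and $M_{\alpha^*+2h}=M+hD$. Therefore

$$
\mathbb E\,\frac{M_{\alpha^*+2h}(x_i)}{M_{\alpha^*+h}(x_i)}
=\int\frac{(M+hD)(M-hD)}{M}
=1-h^2\int\frac{D^2}{M}
\ \le\ 1-\kappa h^2, \tag{4}
$$

where the last step uses $D^2\ge\kappa M^2$, which follows from (1).

If $(\hat\alpha-\alpha^*)/h\ge2$, then $\alpha^*+2h$ lies between $\alpha^*+h$ and the maximizer $\hat\alpha$. Concavity of $\log L$ then gives $L(\alpha^*+2h)\ge L(\alpha^*+h)$. By Markov's inequality, independence and (4),

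$$
\Pr\left[\frac{\hat\alpha-\alpha^*}{h}\ge2\right]
\ \le\ \mathbb E\,\frac{L(\alpha^*+2h)}{L(\alpha^*+h)}
\ \le\ (1-\kappa h^2)^n\ \le\ e^{-n\kappa h^2}. \tag{5}
$$

If instead $\alpha^*+2h\notin[0,1]$, the event on the left is empty, so the final bound holds for every $h\neq 0$. Taking $h=\pm\sqrt{\log(2/\delta)/(\kappa n)}$ bounds each tail by $\delta/2$, which proves (3).

Finally, the right side of (3) is $\sqrt{2\kappa}\,\alpha^*(1-\alpha^*)$ times the right side of (2). This factor is at most $\sqrt2/4<1$, because (1) forces $\kappa\le1$. ∎

The proof of the theorem is complete, and it does not depend on the remaining sections.

### 4.2 Comparison to Earlier Arguments

**The original proof.** Liang et al. (2024) proceed in six steps:

1. Differentiate the log-likelihood twice.
2. Establish strong concavity.
3. Deduce an inequality between the error and the score.
4. Show that the score has mean zero.
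5. Bound the range of the score.
6. Invoke Hoeffding's inequality, which itself rests on Markov's inequality and a moment generating function estimate.

In our proof, ordinary concavity replaces the first three steps, and (4) with Markov's inequality replaces the last three. The factor $1/(\alpha^*(1-\alpha^*))$ in (2) comes from step 5, which explains its absence from (3).

**The Hellinger route.** Pinelis (2017, Section 6.1) needs only $\lambda<1$ and does not treat this mixture. For a fair comparison, we complete his argument here. For $a=\alpha^*\pm\varepsilon\in[0,1]$, the corresponding tail is at most $\lambda^n$, where $\lambda=\int\sqrt{M_aM_{\alpha^*}}$. One then estimates

$$
1-\lambda
=\frac12\int\left(\sqrt{M_a}-\sqrt{M_{\alpha^*}}\right)^2
=\frac{\varepsilon^2}{2}\int\frac{D^2}{\left(\sqrt{M_a}+\sqrt{M_{\alpha^*}}\right)^2}
\ge\frac{\varepsilon^2}{8}\int\frac{D^2}{\max\{P,Q\}}
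\ge\frac{\kappa\varepsilon^2}{8}.
$$

This also yields (2), and it is already shorter than the original proof. It still requires taking the square root of the likelihood ratio, converting the affinity to a distance, rationalizing a difference of roots, and bounding the resulting denominator. The midpoint comparison replaces these operations by $(M+hD)(M-hD)=M^2-h^2D^2$. It also doubles the exponent, since (5) with $|h|=\varepsilon/2$ gives $n\kappa\varepsilon^2/4$.

### 4.3 Robustness to Overlapping Distributions

Assumption (1) fails as soon as one document has the same positive probability under $P$ and $Q$. Our tail bound uses it only in the last step of (4), where it is easily replaced.

**Corollary 4.2.** *Drop assumption (1) from Theorem 4.1, and suppose only that $\tau=\frac12\int|P-Q|>0$. Then, with probability at least $1-\delta$,*

$$
|\hat\alpha-\alpha^*|\ \le\ \frac1\tau\sqrt{\frac{\log(2/\delta)}{n}}.
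$$

*Proof.* Since $\int M=1$, the Cauchy–Schwarz inequality gives $\int D^2/M\ge\left(\int|D|\right)^2=4\tau^2$. Hence (4), (5) and (3) hold with $4\tau^2$ in place of $\kappa$. ∎

### 4.4 Validation on a Two-Point Example

Take the sample space $\{0,1\}$, and set $P(1)=(1-s)/2$ and $Q(1)=(1+s)/2$ for some $s\in(0,1]$. Then (1) holds with $\kappa=4s^2/(1+s)^2$, which ranges over all of $(0,1]$.

Let $\alpha^*=1/2$, so that the samples are fair coin flips. The MLE is $\frac12+(\bar x-\frac12)/s$, clipped to $[0,1]$, where $\bar x$ is the sample mean. By the central limit theorem, $\sqrt n(\hat\alpha-\alpha^*)$ converges in distribution to a centered normal variable with variance $1/(4s^2)\ge1/(4\kappa)$. The order $1/\sqrt{\kappa n}$ in (3) therefore cannot be improved in general.

## 5. Discussion

The proof uses twice the fact that the mixture is affine in its weight. This makes the log-likelihood concave, so each tail reduces to a comparison of two fixed weights. It also places the true and incorrect densities symmetrically around their midpoint, so the mean likelihood ratio is a difference of squares.

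**Limitations.** Like the theorem of Liang et al. (2024), our results assume independent samples and exact knowledge of $P$ and $Q$. They do not account for the error from estimating these distributions, for dependence between sentences, or for changes in writing style over time. The argument is specific to a single mixture weight, and we do not claim that the constant $2$ in (3) is optimal.
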